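# Sensitivity analysis in convex quadratic optimization: Listing all invariancy regions in incremental polynomial time for any number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex quadratic optimization problems with rational data whose right-hand side and linear objective term depend affinely on a vector $\lambda\in\mathbb R^d$. The optimal partition divides the parameter values with finite optimum into invariancy regions of various dimensions. We prove that the regions of all dimensions can be listed in incremental polynomial time: the first $k$ are found in time polynomial in $k$ and the input size. The same holds for the regions whose closures contain a given rational point. The number $d$ is part of the input, and neither nondegeneracy nor strict convexity is assumed. The proof constructs a polyhedral complex in which every cell is determined by two regions. Unless P = NP, no such algorithm exists for the full-dimensional regions alone, or for the regions touching a polytope given by inequalities. The algorithm also applies to monotone linear complementarity problems.

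*Key words:* Programming, quadratic: simultaneous perturbation, optimal partition. Programming, multiparametric: degeneracy, output-sensitive algorithms.

## 1. Introduction

Our subject is the complexity of a complete parametric analysis of a Convex Quadratic Optimization (CQO) problem when several parameters act on both the objective and the right-hand side (RHS). Parametric CQO goes back to Markowitz (1956). In degenerate problems optimal bases are not unique, and the optimal partition is the natural invariant. This approach was developed for Linear Optimization (LO) by Adler and Monteiro (1992) and for CQO by Berkelaar, Roos and Terlaky (1997).

Ghaffari Hadigheh, Romanko and Terlaky (2007) treated simultaneous perturbation with one parameter. Their Theorem 15 finds the optimal partition next to a transition point. Repeating this step, they list all invariancy intervals and transition points at polynomial cost per item, however degenerate the problem is. They later treated two parameters (2010). With more parameters, individual invariancy regions were described by Hladík (2010) for LO and by Kheirfam (2010) for strictly convex CQO.

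Algorithms for many parameters have mostly been developed for control (Bemporad et al. 2002). Spjøtvold et al. (2006) showed that neighboring regions need not meet facet to facet, and Patrinos and Sarimveis (2010) showed how to cross a facet in that situation. The strongest general complexity bound we know is that of Columbano, Fukuda and Jones (2008), for complementarity problems with sufficient matrices. Under a general position assumption, their running time is polynomial in the input and linear in the number of full-dimensional regions. Without the assumption, their bound counts the regions of a lexicographically perturbed problem. Section 7 shows that such a perturbation can turn three regions into $2^n$.

Other results have different restrictions. The method of Arnström and Axehill (2024), for strictly convex problems, visits all optimal active sets with independent constraints, and a single degenerate point can have exponentially many. The output-sensitive bounds of Bökler and Mutzel (2015) concern LO with a fixed number of objectives. Michini and Wang (2026) bound the number of regions for special classes of polytopes.

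We extend the polynomial guarantee of Ghaffari Hadigheh, Romanko and Terlaky (2007) to any number of parameters, still without a nondegeneracy assumption. Our main result is Theorem 12:

> For rational data and parameters ranging over $\mathbb R^d$, the invariancy regions of all dimensions can be listed in incremental polynomial time. So can those whose closures contain a given rational point. The degree of the polynomial does not depend on $d$.

To our knowledge, this is the first bound polynomial in the input size and the number of regions for degenerate CQO with unrestricted $d$. It is not linear in the number of regions, so it does not speed up the earlier algorithms for one parameter or for general position.

Two obstacles are absent when $d=1$. A region is given only as a projection of a polyhedron, and listing the facets of a projection is NP-hard even in the output-sensitive sense (Tiwary 2008). Also, a face of a region need not be a region, so it is unclear whether we can afford to list all faces. We pass to the parametrization of Minty (1962), which produces a true polyhedral complex. The central new step is that every cell of this complex is the intersection of two cells belonging to invariancy regions, and that these regions can be found efficiently. Hence $N$ regions give at most $N(N+1)/2$ cells.

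Section 2 fixes notation, and Section 3 introduces the second parametrization. Section 4 proves the structural results and presents the algorithm. Section 5 shows that two natural variants are intractable already for LO. Section 6 contains examples, Section 7 treats complementarity problems, and Section 8 states some open questions.

## 2. Preliminaries

The primal and dual problems are

$$(QP_\lambda)\quad \min\{(c+\triangle c\,\lambda)^Tx+\tfrac12x^TQx:\ Ax=b+\triangle b\,\lambda,\ x\ge0\},$$

$$(QD_\lambda)\quad \max\{(b+\triangle b\,\lambda)^Ty-\tfrac12x^TQx:\ A^Ty+s-Qx=c+\triangle c\,\lambda,\ s\ge0\}.$$

Here $Q\in\mathbb Q^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, $c\in\mathbb Q^n$, $\triangle b\in\mathbb Q^{m\times d}$ and $\triangle c\in\mathbb Q^{n\times d}$. Put

$$P=\{z=(\lambda,x,y,s):\ Ax=b+\triangle b\,\lambda,\ A^Ty+s-Qx=c+\triangle c\,\lambda,\ x,s\ge0\},$$

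$$Z=\{z\in P:\ x^Ts=0\}.$$

Thus $Z$ collects the primal-dual optimal solutions for all parameter values. We also write $\lambda(z)$ for the projection onto the first block. By duality, the set of parameters with finite optimal value $\phi(\lambda)$ is the polyhedron $\Lambda=\lambda(P)=\lambda(Z)$. We assume $\Lambda\ne\emptyset$, which one LO problem decides. The solution space of the homogeneous equations of $P$ is denoted by $\mathcal L$, and its elements by $\delta=(\delta\lambda,\delta x,\delta y,\delta s)$.

Let $\sigma(v)=\{i:v_i>0\}$. The *optimal partition* at $\lambda\in\Lambda$ is $\pi(\lambda)=(\mathcal B,\mathcal N,\mathcal T)$. Here $\mathcal B$ and $\mathcal N$ are the unions of $\sigma(x)$ and of $\sigma(s)$ over the optimal solutions at $\lambda$, and $\mathcal T$ contains the other indices. The *invariancy regions* are the nonempty sets

$$R_\pi=\{\lambda\in\Lambda:\pi(\lambda)=\pi\},$$

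and $N$ is their number. For $d=1$ they are the invariancy intervals and the transition points. To list a region means to output its partition.

An algorithm lists a set in *incremental polynomial time* if, for every $k\ge1$, it has either output $k$ distinct members or output all members and stopped, within a number of bit operations polynomial in $k$ and the input size. Such an algorithm is *output-polynomial*: its total time is polynomial in the input size and the size of the set.

We use the following standard facts (Rockafellar 1970, Schrijver 1986, Ziegler 1995).

- The relative interior, written $\operatorname{ri}$, commutes with linear maps. It also commutes with intersection by an affine space that meets it.
- For a linear image of an explicitly given rational polyhedron, one can optimize a linear function, find the affine hull, and find a relative interior point in polynomial time.
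- A rational CQO problem with finite infimum has an optimal solution, and one can be computed exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980).

## 3. Invariancy Regions under Simultaneous Perturbation

Define the linear maps

$$\mu(z)=\triangle b^Ty-\triangle c^Tx,\qquad w(z)=\lambda(z)+\mu(z).$$

Multiplying the homogeneous dual equation by $\delta x^T$ gives

$$\delta x^T\delta s=\delta x^TQ\,\delta x-\delta\lambda^T\mu(\delta)\qquad(\delta\in\mathcal L).\tag{1}$$

For $z,z'\in P$ let $g(z,z')=x^Ts'+s^Tx'\ge0$. Applying (1) to the difference of $z,z'\in Z$, we get

$$(\lambda-\lambda')^T(\mu-\mu')=(x-x')^TQ(x-x')+g(z,z')\ \ge0.\tag{2}$$

So $\mu$ depends monotonically on $\lambda$, and $w$ is the corresponding Minty parameter. The next lemma is a computational form of Minty's theorem in this setting. Its variational proof is in the spirit of Simons and Zălinescu (2004).

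**Lemma 1** *For every $u\in\mathbb R^d$, the problem*

$$\min\{x^Ts+\tfrac12\|w(z)-u\|^2:\ z\in P\}\tag{3}$$

*is a CQO problem once its equations are eliminated, and its optimal value is zero. In particular, $w(Z)=\mathbb R^d$.*

**Proof:** By (1), the quadratic part of the objective on $\mathcal L$ is $\delta x^TQ\delta x+\frac12\|\delta\lambda\|^2+\frac12\|\mu(\delta)\|^2$, which proves convexity. The objective is nonnegative on $P$, so it has a minimizer $z$. Put $r=w(z)-u$. The optimality conditions give $\alpha,\beta\ge0$ with $\alpha^Tx=\beta^Ts=0$ and

$$(s-\alpha)^T\delta x+(x-\beta)^T\delta s+r^Tw(\delta)=0\qquad(\delta\in\mathcal L).$$

Let $v=x-\beta$. The choices $\delta=(0,0,\delta y,-A^T\delta y)$ show that $Av=\triangle b\,r$. Hence $(r,v,0,Qv+\triangle c\,r)\in\mathcal L$. Substituting this vector yields

$$x^Ts+\alpha^T\beta+v^TQv+\|r\|^2=0.$$

All four terms are nonnegative, so $x^Ts=0$ and $r=0$. ∎

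For $f\in\{\lambda,w\}$, an *$f$-fiber* is a nonempty set $Z_f(u)=\{z\in Z:f(z)=u\}$. By (1) and (2), the $\lambda$-fiber through $z^*\in Z$ is the polyhedron

$$\{z\in P:\ \lambda=\lambda^*,\ Qx=Qx^*,\ g(z,z^*)=0\}.\tag{4}$$

If $z\in Z$ and $w(z)=w(z^*)$, the left side of (2) for this pair is $-\|\lambda-\lambda^*\|^2$, so $\lambda=\lambda^*$. The $w$-fiber through $z^*$ is therefore (4) with the additional equation $\mu=\mu^*$.

Define the partition $\tau(u)$ from $Z_w(u)$ in the same way that $\pi(\lambda)$ is defined from $Z_\lambda(\lambda)$. We call the partitions $\tau(u)$ *labels*. Each fiber is convex, so it has a point whose supports are exactly the first two sets of its partition. Such a point of a $\lambda$-fiber also has the largest supports in its own $w$-fiber. Thus *every optimal partition is a label*.

A label $\tau=(\mathcal B_\tau,\mathcal N_\tau,\mathcal T_\tau)$ determines the face

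$$F_\tau=\{z\in P:\ \sigma(x)\subseteq\mathcal B_\tau,\ \sigma(s)\subseteq\mathcal N_\tau\}\subseteq Z$$

of $P$. Its relative interior consists of the points for which both support inclusions are equalities.

**Lemma 2**

(i) *For every optimal partition $\pi$, we have $R_\pi=\lambda(\operatorname{ri}F_\pi)$ and $\operatorname{cl}R_\pi=\lambda(F_\pi)$.*

(ii) *For every label $\tau$, each $w$-fiber that meets $F_\tau$ is contained in $F_\tau$.*

**Proof:** Let $z^\circ$ have the largest supports in an $f$-fiber whose partition is $\rho$. Let $z\in F_\rho$, and let $z'$ lie in the $f$-fiber of $z$. We claim that $g(z^\circ,z')=0$ implies $z'\in F_\rho$.

For small $\varepsilon>0$, the point $z^\circ+\varepsilon(z'-z)$ lies in $P$ and has supports $\mathcal B_\rho\cup\sigma(x')$ and $\mathcal N_\rho\cup\sigma(s')$. These sets are disjoint, so the point lies in the fiber of $z^\circ$. The maximality of the supports of $z^\circ$ proves the claim.

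For (i), take $f=\lambda$, $\rho=\pi$ and $z\in\operatorname{ri}F_\pi$. We have $g(z,z')=0$ by (4), and $z$ has the same supports as $z^\circ$. The claim shows that the fiber of $z$ lies in $F_\pi$, so $\lambda(z)\in R_\pi$. Conversely, the fiber over a point of $R_\pi$ meets $\operatorname{ri}F_\pi$. Taking closures gives the second equation.

For (ii), take $f=w$ and $\rho=\tau$. The points $z$ and $z'$ have the same $\lambda$, $\mu$ and $Qx$. By (2), $g(z^\circ,z')=g(z^\circ,z)=0$, and the claim applies. ∎

There are finitely many regions and they are convex. So if $\lambda+\varepsilon h\in\Lambda$ for small $\varepsilon>0$, then $\pi(\lambda+\varepsilon h)$ is constant for all sufficiently small $\varepsilon>0$. We denote this partition by $\pi(\lambda;h)$.

**Remark 3** We work with $\mu$ because $\phi$ does not determine the regions. The problem

$$\min\{\lambda(x_1-x_2)+\tfrac12(x_1^2+x_2^2):\ x_3=1+\lambda,\ x\ge0\}$$

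has $\phi(\lambda)=-\lambda^2/2$ on $[-1,\infty)$, although $\mathcal B$ changes from $\{1,3\}$ to $\{2,3\}$ across zero. In particular, the implication (iii)⇒(iv) in Theorem 14 of Ghaffari Hadigheh, Romanko and Terlaky (2007) can fail. We do not use that theorem.

## 4. The Cell Complex and the Enumeration of Regions

### 4.1. Basic Properties

The *cell* of a label $\tau$ is the polyhedron $W_\tau=w(F_\tau)$. By Lemma 2(ii),

$$F_\tau=\{z\in Z:\ w(z)\in W_\tau\}.\tag{5}$$

Hence distinct labels have distinct cells. Points of the convex set $F_\tau$ with equal $w$ have equal $\lambda$, so

$$\lambda\text{ is an affine function of }w\text{ on each }F_\tau.\tag{6}$$

The cells are an analogue of the normal manifold of Robinson (1992).

**Theorem 4** *The cells form a polyhedral complex with union $\mathbb R^d$. That is, nonempty faces of cells are cells, and two cells that meet do so in a common face. The unique cell with $u$ in its relative interior is $W_{\tau(u)}$.*

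**Proof:** By Lemma 1, $\tau(u)$ is defined for every $u$, and $u\in W_{\tau(u)}$.

Let $W_\tau$ be any cell containing $u$, and let $Y$ be its smallest face containing $u$. Then $G=F_\tau\cap w^{-1}(Y)$ is a face of $P$. The fiber $Z_w(u)$ lies in $G$ by (5). It meets $\operatorname{ri}G$, because $u\in\operatorname{ri}Y=w(\operatorname{ri}G)$. A face of $P$ is determined by the supports of its relative interior points, which are the largest supports in the face. Hence $G=F_{\tau(u)}$ and $Y=W_{\tau(u)}$.

This proves the statements on faces and relative interiors. If $u$ is in the relative interior of the intersection of two cells, then their common face $W_{\tau(u)}$ contains that intersection, and so equals it. ∎

In particular, we may define $\tau(u;h)$ as the value of $\tau(u+\varepsilon h)$ for all sufficiently small $\varepsilon>0$.

**Corollary 5** *For rational arguments, $\pi(\lambda)$, $\tau(u)$, $\pi(\lambda;h)$ and $\tau(u;h)$ can be computed in polynomial time whenever they are defined.*

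**Proof:** A point of a $\lambda$-fiber is found by minimizing $x^Ts$ over $P$ with $\lambda$ fixed, which is a convex problem by (1). A point of a $w$-fiber is found from (3). Then (4) provides a linear description of the fiber, and a relative interior point gives its partition.

For each $\pi$, the set $\{t:\lambda+th\in R_\pi\}$ is empty or is the relative interior of the interval $\{t:\lambda+th\in\lambda(F_\pi)\}$. The finite endpoints of this interval are optimal values of LO problems of polynomial size. So there is a polynomially bounded $p$, independent of $\pi$, such that no endpoint lies in $(0,2^{-p}]$. Then $\pi(\lambda;h)=\pi(\lambda+2^{-p}h)$. The same argument applies to the sets $\operatorname{ri}W_\tau$. ∎

Part (i) of the next lemma extends Lemma 12 of Ghaffari Hadigheh, Romanko and Terlaky (2007).

**Lemma 6** *Let $\lambda^\circ\in\Lambda$ and $Z^\circ=Z_\lambda(\lambda^\circ)$.*

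(i) *If $\lambda^\circ\in\operatorname{cl}R_\rho$ and $\lambda^\circ+h\in R_\rho$, then $F_\rho\cap Z^\circ$ is the set of maximizers of $h^T\mu$ on $Z^\circ$.*

(ii) *If $h^T\mu$ is bounded above on $Z^\circ$, then $\lambda^\circ+\varepsilon h\in\Lambda$ for small $\varepsilon>0$.*

**Proof:** (i) Choose $z'\in\operatorname{ri}F_\rho$ with $\lambda'=\lambda^\circ+h$. Since $Qx$ is constant on $Z^\circ$, equation (2) shows that $g(z,z')+h^T\mu(z)$ is constant for $z\in Z^\circ$. The nonnegative function $g(\cdot,z')$ vanishes on $F_\rho\cap Z^\circ$, and this set is nonempty by Lemma 2(i). So the maximizers are the points $z\in Z^\circ$ with $g(z,z')=0$.

For such a point, $(z+z')/2$ belongs to $Z$. Its parameter $\lambda^\circ+h/2$ lies in the relatively open convex set $R_\rho$. Hence $(z+z')/2\in F_\rho$, which forces $z\in F_\rho$.

(ii) Suppose the conclusion fails. As $\Lambda$ is a polyhedron, there is a vector $\nu$ with $\nu^Th>0$ and $\nu^T(\lambda-\lambda^\circ)\le0$ on $\Lambda$. Fix $z^\circ\in Z^\circ$. For $t>0$, Lemma 1 gives $z\in Z$ with $w(z)=w(z^\circ)+t\nu$. By (2),

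$$\|\lambda-\lambda^\circ\|^2\le(\lambda-\lambda^\circ)^T(w(z)-w(z^\circ))=t\nu^T(\lambda-\lambda^\circ)\le0.$$

Thus $z\in Z^\circ$ and $\mu(z)=\mu(z^\circ)+t\nu$. Letting $t$ grow contradicts the assumption. ∎

### 4.2. Relation between Cells and Invariancy Regions

We need a way to find a point outside the regions already known. The following lemma supplies it by a signed count, adapted from the sweep construction of the Euler characteristic by Hadwiger (1955).

**Lemma 7** *Let $X_1,\dots,X_r\subseteq\mathbb R^k$ be pairwise disjoint. Suppose that each is the relative interior of an unbounded polyhedron containing no line. Then they do not cover $\mathbb R^k$.*

*Suppose further that each $X_i$ is given as a projection of the solution set of rational linear equations and strict inequalities. Then an uncovered rational point can be found in time polynomial in $k$ and the size of these systems.*

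**Proof:** For a relatively open polyhedron $X$, put $\chi(X)=(-1)^{\dim X}$ if $X$ is nonempty and bounded, and $\chi(X)=0$ otherwise. For an affine space $S$ obtained by fixing the first $j$ coordinates, put

$$E(S)=1-\sum_{i=1}^r\chi(X_i\cap S).$$

By assumption, $E(\mathbb R^k)=1$. We show how to fix one more coordinate while keeping $E$ nonzero.

Let $j<k$, and let $S_t$ be the slice of $S$ on which coordinate $j+1$ equals $t$. Let $t_1<\dots<t_q$ consist of zero and all finite endpoints of the ranges of this coordinate on the sets $X_i\cap S$. Put $t'_l=(t_l+t_{l+1})/2$. We claim that each $X=X_i\cap S$ satisfies

$$\chi(X)=\sum_{l=1}^{q}\chi(X\cap S_{t_l})-\sum_{l=1}^{q-1}\chi(X\cap S_{t'_l}).\tag{7}$$

This is clear if $X$ is empty or the range $I$ of the coordinate on $X$ is a point. Otherwise $I$ is an open interval, and all nonempty slices have dimension $\dim X-1$.

If $X$ has a nonzero recession direction with coordinate $j+1$ equal to zero, then $X$ and all its nonempty slices are unbounded, and both sides vanish. Suppose there is no such direction, so that the slices are bounded. There are three cases.

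- If $I$ is bounded, then $X$ is bounded. The interval contains one more of the $t'_l$ than of the $t_l$, which gives (7).
- If $I$ is a half-line, it contains equally many of each, and both sides vanish.
- If $I=\mathbb R$, there are recession directions with coordinate $j+1$ equal to $1$ and to $-1$. Their sum must be zero, so $X$ contains a line. This case is excluded.

Summing (7) over $i$ and using $q-(q-1)=1$, we obtain

$$E(S)=\sum_{l=1}^qE(S_{t_l})-\sum_{l=1}^{q-1}E(S_{t'_l}).$$

So if $E(S)\ne0$, one of at most $4r+1$ slices has nonzero $E$. After $k$ rounds we reach a point with nonzero $E$. By disjointness, a covered point has $E=0$. The point we reach is therefore uncovered.

Emptiness, dimension and coordinate ranges of the sets involved are computed by LO and linear algebra. It remains to control the sizes of the numbers. Each endpoint is the optimal value of an LO problem in which the fixed coordinates occur only in the RHS. A basic dual optimal solution expresses it as an affine function of these coordinates, with coefficients of size polynomial in the original input. Each round thus adds only a polynomial number of bits to the common denominator of the fixed coordinates and to the bound on their magnitudes. ∎

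**Theorem 8** *For every label $\tau$ there are optimal partitions $\pi,\rho$, possibly equal, with*

$$F_\tau=F_\pi\cap F_\rho.\tag{8}$$

*Moreover, there is a polynomial-time procedure that, given the problem data, $\tau$ and a set $\Pi$ of optimal partitions, returns one of the following:*

(a) *a pair $\pi,\rho\in\Pi$ satisfying (8), where $\pi=\tau$ if $\tau$ is an optimal partition;*

(b) *an optimal partition $\rho\notin\Pi$ with $F_\tau\subseteq F_\rho$.*

**Proof:** It suffices to give the procedure. The first assertion then follows by taking $\Pi$ to be the set of all optimal partitions.

Compute $z^\circ\in\operatorname{ri}F_\tau$, and put $\lambda^\circ=\lambda(z^\circ)$, $Z^\circ=Z_\lambda(\lambda^\circ)$ and $\pi=\pi(\lambda^\circ)$. Then $z^\circ\in Z^\circ\subseteq F_\pi$, so $F_\tau\subseteq F_\pi$. If $\tau$ is an optimal partition, then $\pi=\tau$ by Lemma 2(i). If $\pi\notin\Pi$, return it under (b). From now on assume $\pi\in\Pi$.

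*Step 1: an affine space of directions.* By Theorem 4, $W_\tau$ is the face of $W_\pi$ with $w(z^\circ)$ in its relative interior. Choose $h_0$ in the relative interior of the normal cone of $W_\pi$ at $w(z^\circ)$. By LO duality this cone is a projection of an explicit polyhedron, so $h_0$ can be computed in polynomial time.

The function $h_0^Tw$ is maximized over $W_\pi$ exactly on $W_\tau$. Since $\lambda$ is constant on $Z^\circ$, it follows from (5) that $h_0^T\mu$ is maximized over $Z^\circ$ exactly on $F_\tau\cap Z^\circ$.

Let $L_\tau$ and $V$ be the linear spaces parallel to $\operatorname{aff}F_\tau$ and $\operatorname{aff}R_\pi$. Put

$$V_0=\lambda(L_\tau)\subseteq V,\qquad V_1=V\cap V_0^\perp,\qquad H=h_0+V_1.$$

For $v\in V$, we have $\lambda^\circ+\varepsilon v\in R_\pi$ for small $\varepsilon>0$. Since $Z^\circ\subseteq F_\pi$, Lemma 6(i) shows that $v^T\mu$ is constant on $Z^\circ$. Hence, for every $h\in H$, the maximizers of $h^T\mu$ on $Z^\circ$ form the set $F_\tau\cap Z^\circ$.

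By Lemma 6(ii), $\pi(\lambda^\circ;h)$ is defined for all $h\in H$. So the sets

$$X_\rho=\{h\in H:\ \pi(\lambda^\circ;h)=\rho\}$$

partition $H$. Whenever $X_\rho\ne\emptyset$, Lemma 6(i) gives

$$F_\rho\cap Z^\circ=F_\tau\cap Z^\circ.\tag{9}$$

In that case $z^\circ\in F_\rho$, and hence $F_\tau\subseteq F_\rho$.

*Step 2: the pieces contain no lines.* For an optimal partition $\rho$ with $F_\tau\subseteq F_\rho$, let $D_\rho$ be the tangent cone of $F_\rho$ at $z^\circ$. It consists of the $\delta\in\mathcal L$ with

$$\begin{aligned}
&\delta x_i=0\ \ (i\notin\mathcal B_\rho),&&\delta x_i\ge0\ \ (i\in\mathcal B_\rho\setminus\mathcal B_\tau),\\
&\delta s_i=0\ \ (i\notin\mathcal N_\rho),&&\delta s_i\ge0\ \ (i\in\mathcal N_\rho\setminus\mathcal N_\tau).
\end{aligned}$$

Its lineality space is $L_\tau$, and its relative interior is obtained by making these inequalities strict. The image $\Gamma_\rho=\lambda(D_\rho)$ is the tangent cone of $\operatorname{cl}R_\rho$ at $\lambda^\circ$. A direction leads into the relative interior of a polyhedron exactly when it lies in the relative interior of the tangent cone. Therefore

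$$X_\rho=H\cap\operatorname{ri}\Gamma_\rho=H\cap\lambda(\operatorname{ri}D_\rho).\tag{10}$$

Assume $X_\rho\neq\emptyset$. Then $X_\rho$ is the relative interior of $H\cap\Gamma_\rho$, whose recession cone is $V_1\cap\Gamma_\rho$. We claim that

$$\delta\in D_\rho,\quad\lambda(\delta)\in V_0\quad\Longrightarrow\quad\delta\in L_\tau.\tag{11}$$

Indeed, choose $\delta_0\in L_\tau$ with $\lambda(\delta_0)=\lambda(\delta)$. For small $\varepsilon>0$, the point $z^\circ+\varepsilon(\delta-\delta_0)$ lies in $F_\rho\cap Z^\circ$. By (9) it lies in $F_\tau$, which proves (11).

Now suppose that $v$ and $-v$ both lie in $V_1\cap\Gamma_\rho$. Choose $\delta^\pm\in D_\rho$ with $\lambda(\delta^\pm)=\pm v$. By (11), $\delta^++\delta^-\in L_\tau$. Thus $-\delta^+\in D_\rho$, and so $\delta^+\in L_\tau$. It follows that $v\in V_0\cap V_1=\{0\}$. Hence $H\cap\Gamma_\rho$ contains no line.

*Step 3: a bounded piece gives (8).* Suppose that $X_\rho$ is nonempty and bounded, so that $V_1\cap\Gamma_\rho=\{0\}$. The cone $\Gamma_\rho$ contains the subspace $V_0$, and $V=V_0+V_1$. Hence $V\cap\Gamma_\rho=V_0$.

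For $z\in F_\pi\cap F_\rho$, the vector $\delta=z-z^\circ$ lies in $D_\rho$ and satisfies $\lambda(\delta)\in V\cap\Gamma_\rho=V_0$. By (11), $z\in P\cap\operatorname{aff}F_\tau=F_\tau$. The reverse inclusion has already been shown, so (8) holds.

*Step 4: the procedure.* For each $\rho\in\Pi$ with $\mathcal B_\tau\subseteq\mathcal B_\rho$ and $\mathcal N_\tau\subseteq\mathcal N_\rho$, use (10) to test whether $X_\rho$ is nonempty and bounded. For the other members of $\Pi$, the set $X_\rho$ is empty. If a test succeeds, return $\pi,\rho$ under (a).

Otherwise the nonempty sets $X_\rho$ with $\rho\in\Pi$ satisfy the hypotheses of Lemma 7, in rational coordinates on $H$. Compute a point $h\in H$ outside them. Then $\pi(\lambda^\circ;h)$ satisfies (b), and Corollary 5 computes it. ∎

**Corollary 9** *There are at most $N(N+1)/2$ cells. The closure of each invariancy region has at most $N(N+1)/2$ nonempty faces.*

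**Proof:** By (8), a cell is determined by an unordered pair of optimal partitions, possibly equal. By (6) and Lemma 2(i), $\operatorname{cl}R_\pi$ is an affine image of $W_\pi$. Its distinct nonempty faces pull back to distinct nonempty faces of $W_\pi$, and these are cells. ∎

### 4.3. The Enumeration Algorithm

Throughout this subsection, $\Theta$ is either $\mathbb R^d$ or $\{\lambda^*\}$ for a rational $\lambda^*\in\Lambda$. A label $\tau$ and its cell are called *relevant* if $\lambda(F_\tau)$ meets $\Theta$. By Lemma 2(i), an optimal partition is relevant exactly when the closure of its region meets $\Theta$.

The next lemma is a version of gift wrapping (Chand and Kapur 1970; for projections, see Jones, Kerrigan and Maciejowski 2004). We claim no novelty for it. The Appendix proves it in the form needed here.

**Lemma 10** *Let $W$ be a rational linear image of an explicitly given nonempty rational polyhedron, and let $Y$ be a face of $W$, possibly empty. The nonempty faces of $W$ containing $Y$ can be listed in incremental polynomial time.*

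**Lemma 11** *The relevant labels can be listed in incremental polynomial time.*

**Proof:** We store each cell by its label, computed from a relative interior point. The sizes of the numbers therefore do not accumulate from cell to cell.

First let $Y$ be a cell or the empty set. We list the cells containing $Y$. Start with $Y$, or with $W_{\tau(0)}$ if $Y=\emptyset$. If the current cell has dimension less than $d$, take $u$ in its relative interior and $h$ not parallel to it. The cell of $\tau(u;h)$ has the current cell as a proper face. After at most $d$ steps we have a $d$-dimensional cell containing $Y$.

Process each $d$-dimensional cell found by listing its nonempty faces that contain $Y$, using Lemma 10. For each facet among them, take a relative interior point $u$ and an outer normal $h$. Then $\tau(u;h)$ labels the other $d$-dimensional cell containing this facet. Queue that cell if it is new.

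To prove completeness, let $U=\mathbb R^d$ if $Y=\emptyset$. Otherwise let $U$ be an open ball about a point of $\operatorname{ri}Y$, so small that every cell meeting $U$ contains $Y$. The interiors of any two $d$-dimensional cells containing $Y$ are joined by a generic segment in $U$, which avoids all cells of dimension at most $d-2$. So the search reaches every $d$-dimensional cell containing $Y$. Every cell is a face of a $d$-dimensional one, so every cell containing $Y$ is listed.

While at most $k$ distinct cells have appeared, at most $k$ calls to Lemma 10 have been made, and each has produced at most $k$ faces. The time is therefore incremental polynomial. Taking $Y=\emptyset$ settles the case $\Theta=\mathbb R^d$.

Now let $\Theta=\{\lambda^*\}$, $\pi=\pi(\lambda^*)$ and $W^*=w(Z_\lambda(\lambda^*))$. By (5), a cell is relevant exactly when it meets $W^*$. By (6), $W^*$ is the intersection of $W_\pi$ with an affine space. Consequently, for each nonempty face $G$ of $W^*$, the smallest face $Y_G$ of $W_\pi$ containing $G$ satisfies $Y_G\cap W^*=G$. The cells $Y_G$ are thus distinct, and $Y_G$ has label $\tau(u)$ for $u\in\operatorname{ri}G$.

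A relevant cell meets $W_\pi$ in a face. It therefore meets $W^*$ in a nonempty face $G$ and contains $Y_G$. Conversely, every cell containing some $Y_G$ is relevant.

So we list the faces $G$ by (4) and Lemma 10, and after each one we list the cells containing $Y_G$, suppressing repetitions. While at most $k$ distinct cells have appeared, at most $k+1$ faces $G$ have been generated. The time is again incremental polynomial. ∎

**Algorithm: Optimal Partitions of All Regions Whose Closures Meet $\Theta$**

> **Input:** the problem data and $\Theta$;
>
> $\Pi:=\emptyset$;
>
> **for** each label $\tau$, as it is produced by Lemma 11, **do**
>
> > **repeat**
> >
> > > call the procedure of Theorem 8 with $\tau$ and $\Pi$;
> > >
> > > **if** it returns $\rho\notin\Pi$ **then** output $\rho$ and add it to $\Pi$;
> >
> > **until** it returns a pair;
>
> **end**

**Theorem 12** *For CQO problems $(QP_\lambda)$ with rational data and with $d$ part of the input, each of the following sets can be listed in incremental polynomial time:*

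(i) *all invariancy regions, of all dimensions;*

(ii) *all invariancy regions, of all dimensions, whose closures contain a given rational point $\lambda^*\in\Lambda$.*

**Proof:** Run the algorithm with $\Theta=\mathbb R^d$ or $\Theta=\{\lambda^*\}$. Each output is a new optimal partition $\rho$ with $F_\rho\supseteq F_\tau$ for a relevant $\tau$, so $\rho$ is relevant. Conversely, each relevant optimal partition occurs as a label $\tau$. By Theorem 8(a), it belongs to $\Pi$ when its loop ends. The output is therefore correct.

Consider any moment when $|\Pi|\le k$. Each label whose loop has ended is determined, through (8), by a pair from $\Pi$. So at most $k(k+1)/2$ loops have ended, and at most $k(k+1)/2+1$ labels have been requested from Lemma 11. Every completed call to the procedure ends a loop or enlarges $\Pi$, so at most $k(k+1)/2+k+1$ calls have been started. By Lemma 11 and Theorem 8, all this work takes time polynomial in $k$ and the input size. ∎

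**Corollary 13**

(i) *Given a list of optimal partitions, one can decide in polynomial time whether it is complete, and find a missing one if it is not.*

(ii) *In time polynomial in $N$ and the input size, one can compute, for every region, an irredundant linear description of its closure in the variables $\lambda$ and a polynomial of degree at most two that equals $\phi$ on this closure.*

**Proof:** For (i), if the list has $k$ members, run the algorithm until it stops or has produced $k+1$ partitions.

For (ii), Corollary 9 and Lemma 10 let us list the faces of $\operatorname{cl}R_\pi=\lambda(F_\pi)$. The affine hull and the facets give the description.

Next, use linear algebra to find an affine map $\hat z:\operatorname{aff}R_\pi\to\operatorname{aff}F_\pi$ whose first block is the identity. For $z\in F_\pi$ with parameter $\lambda$, put $\delta=\hat z(\lambda)-z$. Then $\delta\lambda=0$ and $\delta x^T\delta s=0$, so $Q\delta x=0$ by (1). Also,

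$$(c+\triangle c\,\lambda+Qx)^T\delta x=y^TA\,\delta x+s^T\delta x=0.$$

The primal objective at $\hat x(\lambda)$ therefore equals $\phi(\lambda)$, and it is a polynomial of degree at most two in $\lambda$. ∎

## 5. Limits of the Result in Linear Optimization

One might wish to omit the lower-dimensional regions, or to replace $\Theta$ by an arbitrary polytope. Known hardness results rule out both extensions unless P = NP. We use the following two.

- Given a polyhedron by rational inequalities and a list of some of its vertices, it is NP-complete to decide whether it has another vertex (Khachiyan et al. 2008).
- It is coNP-complete to decide whether a polytope given by rational inequalities lies in the convex hull of given rational points (Freund and Orlin 1985).

The second reduction below is close to one of Tiwary (2008).

**Theorem 14** *Let $d$ be part of the input. Unless P = NP, there is no output-polynomial algorithm for listing*

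(i) *the $d$-dimensional invariancy regions, even when $Q=0$ and $\triangle b=0$;*

(ii) *the regions whose closures meet a polytope $\Theta$ given by inequalities, even when $Q=0$ and $\triangle c=0$.*

**Proof:** An output-polynomial algorithm decides in polynomial time whether a proposed list is the correct output. One runs it for the time allowed for a list of that length and compares the results.

(i) Slack variables put a polyhedron with a vertex into the form $\{x\ge0:Ax=b\}$. Take $d=n$ and the objective $\lambda^Tx$. Then $\mathcal B$ is the support of the optimal face, and $\mathcal N$ is its complement by strict complementarity in LO. The regions are thus the relative interiors of the inner normal cones. The $d$-dimensional ones correspond to the vertices, so the first hardness result applies.

(ii) Let $C=\operatorname{conv}\{p_1,\dots,p_r\}$, and let $\Theta_0$ be a nonempty polytope given by inequalities. After testing $\Theta_0\subseteq\operatorname{aff}C$ and changing coordinates, we may assume $0\in\operatorname{int}C$. The vertices of $\Theta_0$ and the facets of $C$ have polynomial encoding size. Hence we can choose $\varepsilon>0$ of polynomial size such that $\Theta_0\subseteq C$ if and only if $\Theta=(1-\varepsilon)\Theta_0\subseteq\operatorname{int}C$.

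With $e$ the all-one vector, consider

$$\min\Big\{e^T(u+v):\ \sum_jx_jp_j+u-v=\lambda,\ \sum_jx_j=1,\ x,u,v\ge0\Big\}.$$

Here $\Lambda=\mathbb R^d$, and $\operatorname{int}C$ is the region on which $\mathcal B$ consists exactly of the indices of $x$. The required list consists of this region alone if and only if $\Theta\subseteq\operatorname{int}C$. The second hardness result applies. ∎

Constraints on $\lambda$ can still be added to $(QP_\lambda)$ with slack variables. Theorem 12 then applies, but parts of a region on different faces of the parameter polyhedron count separately.

## 6. Illustrative Examples

Consider the problem

$$\min\{\lambda_2x_1:\ x_1+x_2=\lambda_1,\ x\ge0\}.$$

The dual equations give $y=-s_2$ and $\lambda_2=s_1-s_2$, so

$$w=(x_1+x_2-s_2,\ s_1-s_2-x_1).$$

Table 1 shows the four regions. The set $\mathcal T$ is empty in each.

*Table 1. Regions, partitions and cells*

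| Region | $\mathcal B$ | $\mathcal N$ | $\phi$ | Generators of the cell |
|---|---|---|---|---|
| $\lambda_1>0,\ \lambda_2<0$ | $\{1\}$ | $\{2\}$ | $\lambda_1\lambda_2$ | $(-1,-1),\ (1,-1)$ |
| $\lambda_1>0,\ \lambda_2=0$ | $\{1,2\}$ | $\emptyset$ | $0$ | $(1,-1),\ (1,0)$ |
| $\lambda_1>0,\ \lambda_2>0$ | $\{2\}$ | $\{1\}$ | $0$ | $(1,0),\ (0,1)$ |
| $\lambda_1=0$ | $\emptyset$ | $\{1,2\}$ | $0$ | $(0,1),\ (-1,-1)$ |

The closures of the regions do not form a complex, since the origin is a vertex of three of them and lies inside the fourth. The cells do form one, with four planar cones, four rays and the origin. These nine cells compare with the bound of ten in Corollary 9.

For the cell $\{0\}$, the partition $\pi$ of Theorem 8 is in the last row. We may take $h_0=(2,-1)$, so that $H=\{(2,t):t\in\mathbb R\}$. The first and third regions occupy the half-lines $t<0$ and $t>0$. If these are already known, Lemma 7 finds $t=0$. This direction leads to the second region, whose cell meets $W_\pi$ exactly in the origin.

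As a second example, take $\min\{0:x=\lambda,\ x\ge0\}$ with $n=d$. There are $N=2^d$ regions. Since $w=x-s$, there are $3^d$ cells. So the exponent two in the bound on the number of cells cannot be lowered below $\log_23$.

## 7. A Parametric CQO Model: Monotone Complementarity

Let $M$ be a square matrix with $M+M^T$ positive semidefinite, and consider

$$t=Mx+q+D\lambda,\qquad x,t\ge0,\qquad x^Tt=0.\tag{12}$$

Its partition at $\lambda$ records which $x_i$ and which $t_i$ are positive in some solution. Invariancy regions are defined as before.

**Corollary 15** *Theorem 12 holds for (12) with rational $M,q,D$.*

**Proof:** Use the classical reformulation

$$\min\{(q+D\lambda)^Tx+\tfrac12x^T(M+M^T)x:\ Mx-t=-q-D\lambda,\ x,t\ge0\}.$$

Its dual slacks are $s_x=t+M^T(x-y)$ and $s_t=y$. A solution of (12), together with $y=x$, is primal-dual optimal and has slacks $(t,x)$.

Conversely, a primal-dual optimum has $x^Ts_x=t^Ty=0$. Multiplying the formula for $s_x$ by $(x-y)^T$ gives

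$$x^Tt+y^Ts_x+(x-y)^TM(x-y)=0.$$

Each term is nonnegative and so vanishes. Hence $(M+M^T)(x-y)=0$ and $s_x=My+q+D\lambda$. Thus both $(x,t)$ and $(y,s_x)$ solve (12). The partitions of the two problems determine each other, and their regions coincide. ∎

We can now justify the comparison made in the introduction. Take the matrix of Murty (1978), with ones on the diagonal, twos below it and zeros above it. It satisfies $M+M^T=2ee^T$. For $q=0$ and $D=e$, problem (12) has the three regions $\lambda<0$, $\lambda=0$ and $\lambda>0$.

Now apply the lexicographic shift $q=(\varepsilon,\dots,\varepsilon^n)^T$ with $0<\varepsilon<1/2$. The unique solution is determined by $u_i=t_i-x_i$, where

$$u_1=\lambda+\varepsilon,\qquad u_{i+1}=|u_i|-\varepsilon^i+\varepsilon^{i+1}.$$

Every sign pattern of $u$ occurs. To see this, start with $u_n=\pm\varepsilon^n$ and put $u_i=\pm(u_{i+1}+\varepsilon^i-\varepsilon^{i+1})$, choosing the signs freely. By backward induction the expression in parentheses lies in $(0,\varepsilon^i]$, so the recurrence holds with $\lambda=u_1-\varepsilon$. The shifted problem therefore has $2^n$ invariancy intervals, one for each complementary basis.

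## 8. Conclusions

For rational CQO problems and monotone complementarity problems, the invariancy regions of all dimensions can be listed in incremental polynomial time, either globally or around a rational point. This holds for any number of parameters and under arbitrary degeneracy. The reason is that every cell of the complex in the Minty parameter is determined by a pair of regions.

Our algorithm uses exact arithmetic and stores what it has found, and we make no claim about its practical speed. We leave open whether the regions can be listed with polynomial delay, or in output-polynomial time and polynomial space. The best exponent in the bound on the number of cells lies between $\log_23$ and $2$, and we have not determined it.

## Appendix

**Proof of Lemma 10:** Write $W=f(F)$. Store a nonempty face of $W$ as the set of inequalities of $F$ that are tight on its preimage. From this representation we can compute its affine hull and a relative interior point. Conversely, the smallest face containing a point $u\in W$ is represented by the inequalities tight on all of $F\cap f^{-1}(u)$. This is because that set meets the relative interior of the preimage of the face.

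We use two polynomial-time operations.

*Faces between two faces.* Let $Y_1\subset Y_2$ be nonempty faces whose dimensions differ by $k\ge2$, and take $u\in\operatorname{ri}Y_1$. The cone

$$K=\operatorname{cone}(Y_2-u)\cap(\operatorname{aff}Y_1-u)^\perp$$

is pointed and has dimension $k$. It is a linear image of an explicit polyhedral cone, obtained from the tangent cone of the preimage of $Y_2$ at a point over $u$. Its nonempty faces correspond to the faces between $Y_1$ and $Y_2$. A vector $v\in K$ determines the smallest face containing $u+\varepsilon v$, where we take $\varepsilon=\frac12\max\{t\le1:u+tv\in Y_2\}$.

Take $a\in\operatorname{ri}K$ and a line through $a$ in the span of $K$ that misses the origin. The line is not contained in $K$, so LO finds on it a nonzero relative boundary point $v$ of $K$. This gives a face strictly between $Y_1$ and $Y_2$. If $k=2$, there is exactly one other such face. It is given by $a-tv$, with $t$ maximal subject to $a-tv\in K$.

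*Faces below a face.* Suppose a nonempty face is not an affine space. Take the lines through a relative interior point along a basis of its direction space. One of these lines leaves the face, and its exit point gives a proper nonempty face. Repetition finds a minimal nonempty face, and hence the lineality space of $W$. Let $j$ be the dimension of this space. Modulo the lineality space, a face of dimension $j+1$ is a segment or a half-line, so two LO problems find all its minimal nonempty faces.

Use these operations to construct one maximal chain of nonempty faces containing $Y$. Then close this list under the following rules.

1. For two nested listed faces whose dimensions differ by two, add both faces between them.
2. If $Y=\emptyset$, add the minimal nonempty faces of each listed face of dimension $j+1$.

With $k$ faces listed, $O(k^2)$ operations either find a new face or show that the list is closed. If a closed list contains a maximal chain, it also contains each maximal chain that differs from it in one member.

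It remains to see that such changes connect all maximal chains. The chains starting at a fixed face correspond to the flags of a polytope, namely a cross-section of the pointed tangent cone used above. The flags of a polytope are connected by changes of one member (McMullen and Schulte 2002). This settles the case $Y\neq\emptyset$.

If $Y=\emptyset$, pass to the quotient of $W$ by its lineality space. The graph of vertices and bounded edges of a pointed polyhedron is connected, so the second rule links the chains starting at different minimal faces. The closed list therefore contains every required face. ∎
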